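# Streaming Kernel PCA in Optimal Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors, the memory needed to learn the top $k$ kernel principal components from a stream of points in $\mathbb R^d$. Suppose the $k$-th eigenvalue is at least $\lambda$, $k\le d$, and the target excess risk $\epsilon$ is small. Apart from the space for one point, the answer is
$$\min\{k\sqrt{d/(\lambda\epsilon)},\ k^2/\epsilon\}.$$
A one-pass algorithm attains this bound with the minimax number of samples, for every kernel with bounded random features, without an eigengap or spectral decay. In particular, holding $\tilde O(n^{1/4})$ features and $\tilde O(n^{1/4})$ points suffices for the rate $n^{-1/2}$. The lower bound applies to all algorithms.

## 1 Introduction

A kernel method expresses its solution through the training sample, so its memory grows with the data. The two standard remedies are to keep a few points (Williams and Seeger, 2001) or to replace the kernel by random features (Rahimi and Recht, 2007). For ridge regression, $\tilde O(\sqrt n)$ features preserve the statistical rate $n^{-1/2}$ (Rudi and Rosasco, 2017).

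We study kernel principal component analysis, or KPCA (Schölkopf et al., 1998). Exact empirical risk minimization (ERM) has excess risk $O(\sqrt{k/n})$, and faster rates under spectral conditions (Shawe-Taylor et al., 2005; Blanchard et al., 2007). Random-feature algorithms were proposed by Lopez-Paz et al. (2014), Xie et al. (2015) and Ghashami et al. (2016).

Our starting point is the work of Ullah et al. (2018). They obtained the rate $n^{-1/2}$ by running Oja's algorithm on $\tilde O(\sqrt n)$ features, assuming an eigengap and exponential decay of a fourth-moment operator. Later analyses of random features and of the Nyström method match the order of the reconstruction error of ERM (Sterge et al., 2020; Sriperumbudur and Sterge, 2022; Sterge and Sriperumbudur, 2022). Deng et al. (2023) treat one component of an explicit feature map when $\lambda_1/\lambda_2$ is large.

These results leave open how much memory KPCA requires, and whether saving memory must cost samples. We answer both questions.

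| Algorithm | Reference | Spectral conditions | Samples | Memory |
|---|---|---|---|---|
| ERM | Shawe-Taylor et al. (2005) | none | $\tilde O(1/\epsilon^2)$ | $\tilde O(d/\epsilon^2)$ |
| ERM | Blanchard et al. (2007) | gap, decay | $\tilde O(1/\epsilon)$ | $\tilde O(d/\epsilon)$ |
| RF-Oja | Ullah et al. (2018) | gap, decay | $\tilde O(1/\epsilon^2)$ | $\tilde O(1/\epsilon)$ |
| Algorithm 1 | **Corollary 4.2** | $\lambda_k\ge\lambda$ | $\tilde O(1/\epsilon^2)$ | $\tilde O(\sqrt{d/\epsilon})$ |
| Algorithm 1 | **Corollary 4.3** | gap | $\tilde O(1/\epsilon)$ | $\tilde O(\sqrt{d/\epsilon})$ |
| any | **Theorem 4.4** | even with a gap | unlimited | $\Omega(\sqrt{d/\epsilon})$ |

*Table 1: Cost of excess risk $\epsilon$ for $d\le1/\epsilon$, with $k$, $\lambda$ and the gap held fixed. ERM is charged only for its sample, and RF-Oja is not charged for its frequencies.*

The contributions are the following.

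1. We give a one-pass algorithm that holds $N$ points and $m$ features and has approximation error of order $1/(Nm)$. This lowers the dependence of memory on accuracy from $1/\epsilon$ to $1/\sqrt\epsilon$.
2. We prove a lower bound that matches in $k$, $d$, $\lambda$ and $\epsilon$. For $k=1$ we also prove it for the Gaussian kernel.
3. Ullah et al. identified the return of a projection in the RKHS as a central difficulty. We show that an explicit such projection costs $\tilde\Theta(kd/\epsilon)$ memory, quadratically more than the components for fixed $k$ and $\lambda$.
4. We give a gap-free analysis of the block power method that needs only second moments of the noise.

The streaming power method is due to Mitliagkas et al. (2013) and Hardt and Price (2014). Regenerating features from seeds follows Dai et al. (2014). Our estimator has the form of the sparse-grid combination technique and of multi-index Monte Carlo (Griebel et al., 1992; Haji-Ali et al., 2016). Points and features have also been combined for Gaussian process sampling (Wilson et al., 2020) and streaming attention (Chen et al., 2026).

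Gap-free analyses of Oja's algorithm appear in Allen-Zhu and Li (2017) and Gu et al. (2026). For online PCA, Buzaglo et al. (2026) combine a volume potential with heavy-tailed randomization and Jensen's formula, and our proof uses related tools. Those algorithms store the iterate in full, whereas ours must compress it in every round.

Sections 2 and 3 set up the problem and notation, and Section 4 states the results. Proofs are in the appendix.

## 2 Problem setup

Let $\rho$ be a distribution on $\mathcal X\subseteq\mathbb R^d$, let $K$ be a kernel with RKHS $\mathcal H$, and write $K_x=K(\cdot,x)$. The covariance operator $C=\mathbb E[K_x\otimes K_x]$ on $\mathcal H$ and the integral operator $Lf=\int K_xf(x)\,d\rho(x)$ on $L^2(\rho)$ share their nonzero eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$. Let $\phi_i$ be the orthonormal eigenfunctions of $L$, and put $\mathrm{gap}=\lambda_k-\lambda_{k+1}$.

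An algorithm reads i.i.d. points from $\rho$ once. It returns functions $F=(f_1,\dots,f_k)$ that can be evaluated at new points. With $P_F$ the orthogonal projection of $L^2(\rho)$ onto their span, the *excess risk* is
$$\mathcal E(F)=\sum_{i\le k}\lambda_i-\operatorname{tr}(P_FL).$$
This is the excess error of reconstructing $K_x$ linearly from $F(x)$ (Lemma B.1). It is also the objective (OPT-4) through which Ullah et al. prove their bounds. They transfer it to $\mathcal H$ by a map that depends on $\rho$ and is used only in the analysis.

One may instead ask for an explicit subspace $\mathcal V\subseteq\mathcal H$ of dimension at most $k$. Its excess risk is $\mathcal E_{\mathcal H}(\mathcal V)=\sum_{i\le k}\lambda_i-\operatorname{tr}(P_{\mathcal V}C)$.

**Memory.** Upper bounds count words. A word holds a coordinate of a point, a coordinate of a random seed, or logarithmically many bits.

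Lower bounds count bits. An *$S$-bit algorithm* is any procedure whose output is determined by $S$ stored bits and a free, unlimited random string independent of $\rho$. It may know $\rho$ when choosing the bits. Coordinates in our hard instances take logarithmically many bits, so the two kinds of bound are comparable.

## 3 Mathematical Preliminaries and Notation

The notation $\lesssim$ hides absolute constants, and $\tilde O$ hides logarithmic factors. We treat a $j$-tuple of vectors as a linear map on $\mathbb R^j$. Its operator, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. The value $F(x)$ is a row vector, and $|\cdot|$ is the Euclidean norm. Let $L_\mu=L+\mu I$.

**Assumption 3.1.** We have $K(x,y)=\mathbb E_\omega[z_\omega(x)z_\omega(y)]$, where $z$ is jointly measurable, $|z|\le1$, and $\omega$ is uniform on $[0,1)^{O(d)}$. Both $K$ and $z$ can be evaluated in $O(d)$ words.

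After scaling $K$ by $1/2$, this covers random Fourier features for the Gaussian and Laplace kernels. It implies $\operatorname{tr}L\le1$.

**Features from short seeds.** Storing $m$ frequencies would take $md$ words. We instead use $q$ independent groups of $m/q$ features. Within a group, $\omega_a=\omega'+a\omega''\bmod1$ for independent uniform $\omega',\omega''$. The features are then pairwise independent and take $O(qd)$ words. Put
$$Z(x)=m^{-1/2}(z_{\omega_1}(x),\dots,z_{\omega_m}(x)),\qquad K_m(x,y)=Z(x)Z(y)^\top .$$

**Definition 3.2 (Two-level operator).** Take i.i.d. points $x_1,\dots,x_B$ and $0\le N\le B$. Let $\rho_B$ and $\rho_N$ be the empirical measures of all the points and of the first $N$, with $\rho_0=0$. For bounded $f$, define
$$\hat Lf=\int K_m(\cdot,x)f(x)\,d\rho_B(x)+\int(K-K_m)(\cdot,x)f(x)\,d\rho_N(x).$$

The function $\hat Lf$ is described by $N$ points and $N+m$ coefficients. It differs from the exact empirical operator applied to $f$ by the integral of $(K_m-K)f$ against $\rho_B-\rho_N$. This is why the two approximation errors multiply.

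**Operators on measures.** The transpose of $\hat L$ creates point masses, so we let it act on finite signed measures. For such a measure $\nu$, put $K\nu=\int K_x\,d\nu(x)$ and define $K_m\nu$ likewise. Set
$$L'\nu=(K\nu)\rho,\qquad \hat L'\nu=(K_m\nu)\rho_B+(K\nu-K_m\nu)\rho_N .$$
Then $\int\hat Lf\,d\nu=\int f\,d(\hat L'\nu)$ and $K(L'\nu)=C(K\nu)$. We use the Hilbert seminorms
$$\|\nu\|_K=\|K\nu\|_{\mathcal H},\qquad \|\nu\|_\mu=\|(C+\mu I)^{-1/2}K\nu\|_{\mathcal H}.$$
The map $L'$ is symmetric for both. For tuples $Y$ of measures and $F$ of functions, $\langle Y,F\rangle$ is the matrix with entries $\int F_{i'}\,dY_i$.

**Lemma 3.3 (Variance).** Let $\lambda\le\mu\le1$ and $m\ge1/\lambda$. Define
$$v=\frac2B+\frac1{\lambda Nm}\quad(N\ge1),\qquad v=\frac2B+\frac1m\quad(N=0).\tag{1}$$
Then $\hat Lf$ and $\hat L'\nu$ are unbiased for $Lf$ and $L'\nu$, and

(a) $\mathbb E\|L_\mu^{-1/2}(\hat L-L)f\|_\rho^2\le(v/\mu)\langle f,L_\mu f\rangle_\rho$;

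(b) $\mathbb E\|(\hat L'-L')\nu\|_\mu^2\le(v/\mu)\|(L'+\mu I)\nu\|_\mu^2$.

## 4 Main Results

The algorithm is the block power method with a fresh two-level operator in each round and a very small Cauchy perturbation. Fix a precision parameter $p\ge10\max\{T,B,m\}$, and set $\sigma=p^{-10}$ and $q=\lceil3\log_2p\rceil$.

> **Algorithm 1: Two-level power method**
>
> Set $F_0=0$ and draw $\tau$ uniformly from $\{1,\dots,T\}$. For $t=1,\dots,\tau$:
>
> 1. Draw fresh features $Z_t$.
> 2. Read $B$ points. Keep the first $N$, with their values under $F_{t-1}$. Accumulate
> $$\hat G_t=\int F_{t-1}^\top F_{t-1}\,d\rho_B,\qquad \mathsf b_t=\int Z_t^\top F_{t-1}\,d(\rho_B-\rho_N).$$
> 3. By Cholesky factorization, find an upper triangular $R_t$ with $R_t^\top(\hat G_t+\sigma^2I)R_t=I$.
> 4. Draw $\Gamma_t\in\mathbb R^{m\times k}$ with i.i.d. standard Cauchy entries. Replace $F_{t-1}$ by
> $$F_t(x)=\int K(x,y)F_{t-1}(y)R_t\,d\rho_N(y)+Z_t(x)(\mathsf b_tR_t+\sigma\Gamma_t).$$
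>
> Return $F_\tau$.

**Theorem 4.1 (Main Theorem).** Suppose Assumption 3.1 holds and $\lambda_k\ge\lambda>0$. Let $m\ge16qk/\lambda$ be a multiple of $q$. Algorithm 1 reads at most $TB$ points and uses $O(N(d+k)+mk+d\log p)$ words. For $N\ge1$,
$$\mathbb E\,\mathcal E(F_\tau)\lesssim\log^2p\left(\frac1T+\frac kB+\frac k{\lambda Nm}\right).$$
For $N=0$, the same holds with $k/m$ as the last term.

Each point costs $O(N+m)$ evaluations of $K$ or $z$. For fixed $k$ and $\lambda$, taking $T=B=\sqrt n$ and $N\asymp m\asymp n^{1/4}$ gives excess risk $\tilde O(n^{-1/2})$. Here $m$ counts the features of one round, since they are redrawn between rounds. The variant $N=0$ never evaluates $K$.

**Corollary 4.2 (Optimal memory).** If also $k\le d$ and $\epsilon\le\lambda/k$, then expected excess risk $\epsilon$ is attained in one pass over $\tilde O(k/\epsilon^2)$ points with
$$\tilde O\Big(d+\min\big\{k\sqrt{d/(\lambda\epsilon)},\ k^2/\epsilon\big\}\Big)\ \text{words}.$$

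**Corollary 4.3 (Fast rate).** Fix $k$ and a positive lower bound on the gap, and let $d\le1/\epsilon$. Run for $\tau+T$ rounds, Algorithm 1 attains excess risk $\epsilon$ with probability at least $2/3$, using $\tilde O(1/\epsilon)$ points and $\tilde O(\sqrt{d/\epsilon})$ words.

With a gap, memory $\tilde O(\sqrt{dn})$ therefore gives the rate $1/n$. The next theorem shows that both resources in Corollary 4.2 are optimal.

**Theorem 4.4 (Lower bounds).** There is an absolute constant $c>0$ such that the following hold.

(a) Let $k\le d$, $\lambda\le1/(4k)$ and $\epsilon\le ck\lambda$. There are a kernel satisfying Assumption 3.1 and a family of distributions with $\lambda_k\ge\lambda$ and $\mathrm{gap}\ge\lambda/2$ with this property. Any $S$-bit algorithm that attains $\mathcal E\le\epsilon$ with probability at least $1/2$ on every member has
$$S\gtrsim\min\{k\sqrt{d/(\lambda\epsilon)},\ k^2/\epsilon\}.$$

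(b) Let $k=1$ and $K(x,y)=e^{-|x-y|^2/2}$ on $\mathbb R^{2d}$. For each $\gamma>1$ there is $c_\gamma>0$ such that, if $d^{-\gamma}\le\epsilon\le c_\gamma/d$, the same guarantee requires $S\ge c_\gamma\sqrt{d/\epsilon}$. This holds for distributions with $\mathrm{gap}\ge1/2$.

(c) For some kernel satisfying Assumption 3.1, every estimator using $n\ge k$ points has $\mathbb E\,\mathcal E\ge\frac1{30}\sqrt{k/n}$ on some distribution with $\lambda_k\ge1/(2k)$.

Since $\lambda_k\le1/k$ always, the condition on $\lambda$ in (a) loses only a constant. Tightness in $k$ and $\lambda$ is a worst-case statement over kernels. A smooth kernel in fixed dimension may need less memory.

**Theorem 4.5 (Explicit projections).** Under the conditions of Corollary 4.2, a subspace with $\mathbb E\,\mathcal E_{\mathcal H}(\mathcal V)\le\epsilon$ can be found in one pass over $\tilde O(k/\epsilon^2)$ points with $\tilde O(kd/\epsilon)$ words. Conversely, Theorem 4.4(a) holds for $\mathcal E_{\mathcal H}$ with the bound $S\gtrsim kd/\epsilon$.

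**Error decomposition.** Without a gap, the iterates need not approach a fixed subspace. We therefore track the growth of their volume.

Extend $L$ by zero to $L^2(\rho)\oplus\mathbb R^k$, and let $\bar F_t=\binom{F_t}{\sigma I}$, which has full rank. Let $\theta_{t,1}\ge\dots\ge\theta_{t,k}$ be the eigenvalues of the compression of $L$ to the range of $\bar F_t$. Then $\theta_{t,i}\le\lambda_i$. Since $F_t(F_t^*F_t+\sigma^2I)^{-1}F_t^*\preceq P_{F_t}$,
$$\mathcal E(F_t)\le\bar{\mathcal E}_t:=\sum_{i\le k}(\lambda_i-\theta_{t,i}).\tag{2}$$

For the analysis, continue the iteration to round $T+1$. Ideally, the volume of the first $j$ columns grows by a factor $\lambda_1\cdots\lambda_j$ per round, which $R_t$ then undoes. The average shortfall is
$$\Delta_j=\frac1T\sum_{t=2}^{T+1}\sum_{i\le j}\mathbb E\log\big(\lambda_i^2(R_t)_{ii}^2\big).$$

**Bounding the risk by the shortfall.** A poor subspace grows slowly, and concavity of $\log\det$ prevents unbiased noise from hiding this.

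**Lemma 4.6.** For each $j\le k$,
$$\frac1T\sum_{t=1}^T\sum_{i\le j}\frac{\lambda_i-\mathbb E\theta_{t,i}}{2\lambda_i}\le\Delta_j+O\Big(\frac{j\log p}T+\frac{jv}{\lambda_j}\Big).$$

**Bounding the shortfall.** We pair the iterates with test measures that evolve backwards in time from the top eigenspace. When some directions drift too far, we reset only those directions. The Cauchy perturbation makes each reset cost $O(\log p)$, and second moments bound the number of resets.

**Lemma 4.7.** For each $j\le k$, $\ \Delta_j\lesssim j\log p\,(1/T+v/\lambda_j)$.

# Appendix

Appendix A proves the variance bounds, and Appendix B relates the two objectives. Appendices C and D prove the upper and lower bounds. Appendix E contains two lemmas on determinants.

## A Structural Results

**Proof of Lemma 3.3.** Unbiasedness follows from $\mathbb EK_m=K$ and the independence of features and points. Let $\iota:\mathcal H\to L^2(\rho)$ be the inclusion, so that $C=\iota^*\iota$ and $L=\iota\iota^*$. These identities give
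$$\|L_\mu^{-1/2}\iota h\|_\rho\le\|h\|_{\mathcal H},\qquad\|f\rho\|_\mu\le\|f\|_\rho,\qquad\mu\|\nu\|_\mu^2\le\|\nu\|_K^2\le2\|\nu\|_\mu^2.$$
For a Hilbert-valued $g$ and $N\ge1$,
$$\mathbb E\Big\|\int g\,d(\rho_B-\rho_N)\Big\|^2=\Big(\frac1N-\frac1B\Big)\mathbb E\|g-\mathbb Eg\|^2\le\frac{\mathbb E\|g\|^2}N.\tag{3}$$

(a) Write
$$(\hat L-L)f=\int K_xf(x)\,d(\rho_B-\rho)+\int(K_m-K)(\cdot,x)f(x)\,d(\rho_B-\rho_N).$$
The second term is centered given the points, so the terms are uncorrelated. The first has mean squared $\mathcal H$-norm at most $\|f\|_\rho^2/B$.

By pairwise independence, the second has mean squared $L^2$-norm at most $m^{-1}\mathbb E(\int z_\omega f\,d(\rho_B-\rho_N))^2$. For $N\ge1$, this is at most $\|f\|_\rho^2/(Nm)$ by (3). For $N=0$, it is at most $(\langle f,Lf\rangle_\rho+\|f\|_\rho^2/B)/m$. Now use $\|L_\mu^{-1}\|\le1/\mu$ and $\mu m\ge1$.

(b) Put $h=K\nu$ and $h_m=K_m\nu$. Pairwise independence gives $\mathbb E\|h_m-h\|_\rho^2\le\|\nu\|_K^2/m$.

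For $N\ge1$, the error is the sum of the uncorrelated terms $h(\rho_B-\rho)$ and $(h_m-h)(\rho_B-\rho_N)$. By (3), its mean squared $K$-seminorm is at most $\|h\|_\rho^2/B+\|\nu\|_K^2/(Nm)$.

For $N=0$, it is the sum of the uncorrelated terms $h_m(\rho_B-\rho)$ and $(h_m-h)\rho$. Its mean squared $\mu$-seminorm is at most
$$\frac{\|h\|_\rho^2+\|\nu\|_K^2/m}{\mu B}+\frac{\|\nu\|_K^2}m.$$
In both cases the claim follows from $\|(L'+\mu I)\nu\|_\mu^2=\|h\|_\rho^2+\mu\|\nu\|_K^2$. ∎

## B The objectives in $\mathcal H$ and $L^2(\rho)$

**Lemma B.1.** (a) Let $(g_i)$ be an orthonormal basis of the span of $F$. For any $h_i\in\mathcal H$,
$$\mathbb E_x\Big\|K_x-\sum_ig_i(x)h_i\Big\|_{\mathcal H}^2=\sum_{i>k}\lambda_i+\mathcal E(F)+\sum_i\|h_i-\iota^*g_i\|_{\mathcal H}^2.$$

(b) For an orthogonal projection $P$ of rank at most $k$,
$$\mathrm{gap}\sum_{i\le k}\|(I-P)\phi_i\|^2\le\sum_{i\le k}\lambda_i-\operatorname{tr}(PL)\le\sum_{i\le k}\lambda_i\|(I-P)\phi_i\|^2.$$
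The same holds for $C$ and its eigenvectors.

*Proof.* For (a), expand the square and use $\mathbb E[g_i(x)K_x]=\iota^*g_i$ and $\sum_i\|\iota^*g_i\|^2=\operatorname{tr}(P_FL)$.

For (b), put $p_i=\|P\phi_i\|^2$. The middle expression equals $\sum_{i\le k}\lambda_i(1-p_i)-\sum_{i>k}\lambda_ip_i$, and $0\le\sum_{i>k}p_i\le\sum_{i\le k}(1-p_i)$. ∎

**Proof of the upper bound in Theorem 4.5.** Compute $F$ by Corollary 4.2 with accuracy $\epsilon/2$. Store $B'=\lceil2k/\epsilon\rceil$ further points, and let $\mathcal V$ be the span of the functions $\sum_sf_i(x_s)K_{x_s}$.

This space contains $h_i=\frac1{B'}\sum_sg_i(x_s)K_{x_s}$, and $\mathbb E\|h_i-\iota^*g_i\|^2\le1/B'$. Orthogonal projection onto $\mathcal V$ reconstructs $K_x$ at least as well as $\sum_ig_i(x)h_i$. Lemma B.1(a) therefore gives $\mathbb E\,\mathcal E_{\mathcal H}(\mathcal V)\le\epsilon/2+k/B'\le\epsilon$. Since $k\le d$, the memory is $\tilde O(kd/\epsilon)$. ∎

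## C Proof of the main Theorem

### C.1 Conventions and precision

Let $\hat L_t$ be the two-level operator of round $t$, and let $H_t=\hat L_tF_{t-1}R_t$. We allow each stored coefficient of $F_t$ an error of at most $\sigma^4$, determined in any way by rounds $1,\dots,t$. Thus
$$F_t=H_t+\sigma Z_t\Gamma_t+O_t,\qquad\sup_x|O_t(x)|\le p\sigma^4.\tag{4}$$
Note that $k,q,1/\lambda\le p/10$ and $1/p\le v$. Step 3 gives
$$R_t^{-\top}R_t^{-1}=\hat G_t+\sigma^2I,\quad\|R_t\|\le1/\sigma,\quad|F_{t-1}(x_s)R_t|\le\sqrt B,\quad\|\mathsf b_tR_t\|\le2\sqrt B.\tag{5}$$
Put $\gamma_t=2+\|\Gamma_t\|$. A standard Cauchy variable $\zeta$ has $\mathbb E|\zeta|^{1/2}=\sqrt2$. Hence
$$\|\bar F_t-H_t\|\le\sigma\gamma_t,\qquad\sup_x|F_t(x)|\le p\gamma_t,\qquad\mathbb E\sqrt{\gamma_t}\le p^2.\tag{6}$$
In particular, the logarithms defining $\Delta_j$ are integrable.

With probability at least $1-1/p$, no Cauchy draw exceeds $1/\sigma$ in magnitude. All coefficients, accumulators and condition numbers are then $p^{O(1)}$, so $O(\log p)$-bit arithmetic achieves the accuracy in (4). An implementation may return zero on the remaining event, which adds at most $1/p$ to the expected risk. We analyze the process without this interruption.

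In C.2 and C.3, fix $j\le k$ and put $\mu=\lambda_j$ and $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_j)$. We keep only the first $j$ columns of $F_t,\bar F_t,H_t,\mathsf b_t,\Gamma_t,O_t$ and the leading $j\times j$ blocks of $R_t,\hat G_t$. Since $R_t$ is upper triangular, (4)–(6) remain valid. The $\theta_{t,i}$ still refer to all $k$ columns. We write $\log\det(A)^2$ for $\log((\det A)^2)$.

### C.2 Proof of Lemma 4.6

Let $b_t=\log\det(\bar F_t^*L_\mu^{-1}\bar F_t)$. By (6) and Cauchy–Schwarz,
$$\bar F_t^*L_\mu^{-1}\bar F_t\preceq(1+\sigma^2p^2\gamma_t^2)\,(H_t^*L_\mu^{-1}H_t+I/p).\tag{7}$$
Since $\log(1+x^2)\le2\sqrt x$, we have $j\,\mathbb E\log(1+\sigma^2p^2\gamma_t^2)\le1/p$. The last matrix in (7) equals $R_t^\top\Sigma_tR_t$, where
$$\Sigma_t=(\hat L_tF_{t-1})^*L_\mu^{-1}(\hat L_tF_{t-1})+(\hat G_t+\sigma^2I)/p.$$
Given the past, $\hat G_t+\sigma^2I$ has mean $\bar F_{t-1}^*\bar F_{t-1}$. Lemma 3.3(a) thus gives
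$$\mathbb E[\Sigma_t\mid\text{past}]\preceq\bar F_{t-1}^*\,g(L)\,\bar F_{t-1},\qquad g(s)=\frac{s^2}{s+\mu}+\frac{2v}\mu(s+\mu).$$
Let $Q$ be an orthonormal basis for the range of $\bar F_{t-1}$. By concavity of $\log\det$,
$$\mathbb E[b_t-\log\det(R_t)^2\mid\text{past}]-b_{t-1}\le\log\det(Q^*g(L)Q)-\log\det(Q^*L_\mu^{-1}Q)+1/p.$$

The function $g$ is increasing, and $Q^*L_\mu^{-1}Q\succeq(Q^*L_\mu Q)^{-1}$. By interlacing, the right side is at most
$$\sum_{i\le j}\log\big(g(\lambda_i)(\theta_{t-1,i}+\mu)\big)+\frac1p\le\log\det(\Lambda)^2+\frac{8jv}\mu-\sum_{i\le j}\frac{\lambda_i-\theta_{t-1,i}}{2\lambda_i}+\frac1p.$$
Here we used $\mu\le\lambda_i$, which gives $g(\lambda_i)(\lambda_i+\mu)\le\lambda_i^2(1+8v/\mu)$.

Sum over $t=2,\dots,T+1$. We have $b_{T+1}\ge j\log\sigma^2$. Also $\mathbb Eb_1\le1/p$ by (7), because $H_1=0$. The lemma follows. ∎

### C.3 Proof of Lemma 4.7

Unless marked otherwise, norms, adjoints and orthogonality of measures refer to $\|\cdot\|_\mu$. The measures $\psi_i=\sqrt{(\lambda_i+\mu)/\lambda_i}\,\phi_i\rho$ are orthonormal, and $L'\psi_i=\lambda_i\psi_i$. Let $\Psi=(\psi_1,\dots,\psi_j)$. The map $L'$ preserves the orthogonal complement of $\Psi$ and has norm at most $\mu$ there.

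Call a tuple *aligned* if it equals $\Psi+W$ with $\Psi^*W=0$ and $\|W\|\le1$.

**Lemma C.1 (Test measures).** There are aligned tuples $Y_1,\dots,Y_{T+1}$, where $Y_t$ depends only on the points and features of rounds after $t$, with the following properties. For $t\ge2$ there are a matrix $D_t$ with $\|D_t\|\le2$ and an integer $0\le r_t\le2j$ such that, for every bounded $F$,
$$\operatorname{rank}\big(\langle\hat L_t'Y_t,F\rangle-\Lambda D_t^\top\langle Y_{t-1},F\rangle\big)\le r_t.$$
With $\kappa=8jv/\mu$, they satisfy $\mathbb E\log\det D_t\ge-3\kappa$ and $\sum_t\mathbb Er_t\le36T\kappa$.

*Proof.* Start from $Y_{T+1}=\Psi$. Condition on $Y_t=\Psi+W_t$, which is independent of $\hat L_t$. Write
$$\hat L_t'Y_t\Lambda^{-1}=\Psi+V+X,\qquad V=L'W_t\Lambda^{-1}.$$
Then $\Psi^*V=0$, $\|V\|\le1$ and $\|V\|_F\le\|W_t\|_F$. The tuple $X$ is centered. The $i$-th column of $(L'+\mu I)Y_t$ has squared norm at most $8\lambda_i^2$, so Lemma 3.3(b) gives $\mathbb E\|X\|_F^2\le\kappa$.

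*Removing large noise.* Let $P$ project onto the right singular vectors of $X$ with singular value above $1/2$. Then
$$\operatorname{rank}P\le4\|X\|_F^2,\qquad\|XP\|_*\le2\|X\|_F^2.$$
Write $X(I-P)=\Psi X_1+X_2$ with $\Psi^*X_2=0$. Set $D_t=I+X_1$ and $\tilde W=(V+X_2)D_t^{-1}$. Since $\|X_1\|\le1/2$, the power series of the logarithm gives
$$\log\det D_t\ge\operatorname{tr}X_1-\|X_1\|_F^2\ge\operatorname{tr}(\Psi^*X)-3\|X\|_F^2.$$
This proves the bound on $\mathbb E\log\det D_t$.

Put $X_3=X_2-VX_1$, so that $\tilde W=V+X_3D_t^{-1}$ and $\|X_3\|_F\le2\|X\|_F$. Using $D_t^{-1}=I-D_t^{-1}X_1$ and $\|D_t^{-1}\|\le2$,
$$\|\tilde W\|_F^2\le\|V\|_F^2+2\langle V,X_3\rangle_F+24\|X\|_F^2.$$
Moreover,
$$\langle V,X_3\rangle_F=\langle V-\Psi V^*V,X(I-P)\rangle_F\le\langle V-\Psi V^*V,X\rangle_F+4\|X\|_F^2.$$
The linear term is centered, so $\mathbb E\|\tilde W\|_F^2\le\|W_t\|_F^2+32\kappa$.

*Resetting.* Let $\tilde P$ project onto the right singular vectors of $\tilde W$ with singular value above $1$. Set $W_{t-1}=\tilde W(I-\tilde P)$. Then $Y_{t-1}=\Psi+W_{t-1}$ is aligned, and
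$$\hat L_t'Y_t\Lambda^{-1}=Y_{t-1}D_t+\tilde W\tilde PD_t+XP.$$
The rank claim holds with $r_t=\operatorname{rank}\tilde P+\operatorname{rank}P$.

Finally, $\operatorname{rank}\tilde P\le\|\tilde W\|_F^2-\|W_{t-1}\|_F^2$. Therefore
$$\mathbb Er_t\le\mathbb E\|W_t\|_F^2-\mathbb E\|W_{t-1}\|_F^2+36\kappa.$$
This telescopes, and $W_{T+1}=0$. ∎

Define $A_t=\langle Y_t,H_t\rangle$, $J_t=\langle Y_t,F_t\rangle$ and $U_t=\langle Y_t,Z_t\rangle$.

**Lemma C.2.** We have $\mathbb E\|U_t\|_F^2\le4j$. With probability at least $1-p^{-3}$, $U_tU_t^\top\succeq\sigma I$.

*Proof.* Condition on $Y_t$. For $i\le j$, put
$$y_i(\omega)=(\lambda_i+\mu)^{-1/2}\int z_\omega\,dY_{t,i},\qquad y_i^0(\omega)=\lambda_i^{-1/2}\langle z_\omega,\phi_i\rangle_\rho.$$
Alignment gives $\mathbb E[y\,y^{0\top}]=I$ and $\|Y_{t,i}\|_K^2\le\lambda_i+3\mu$. The latter proves the first claim and shows $\mathbb E|y|^2\le2j$. Bessel's inequality gives $|y^0|^2\le1/\mu$.

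Let $\Sigma$ be the average of $y\,y^{0\top}$ over one group of features. Then $\mathbb E\|\Sigma-I\|_F^2\le2jq/(m\mu)\le1/8$. So $\|\Sigma-I\|\le1/2$ with probability at least $1/2$.

On that event, Cauchy–Schwarz shows that the group average of $yy^\top$ is at least $(\mu/4)I$. Hence $U_tU_t^\top\succeq\frac{\mu^2}{2q}I\succeq\sigma I$. All $q$ groups fail with probability at most $2^{-q}\le p^{-3}$. ∎

We now prove Lemma 4.7. Write $\operatorname{ld}_\alpha(A)=\log\det(AA^\top+\alpha^2I)$, and set
$$\alpha=\sigma^3/2,\qquad c_t=\operatorname{ld}_{\sigma^2}(A_t).$$

*Crude bounds.* Alignment gives $|\langle Y_t,K_x\rangle|\le2$ for every $x$. By (4) and (5),
$$\|A_t\|\le p(1+\|U_t\|),\qquad\|\langle Y_t,O_t\rangle\|\le p\sigma^4(1+\|U_t\|).$$
Put $\chi_t=p(1+\|U_t\|)\gamma_t/\alpha$, so that $\|J_t\|\le\alpha\chi_t$. Since $U_t$ and $\Gamma_t$ are independent, (6) and Lemma C.2 give $\mathbb E\sqrt{\chi_t}\le p^{19}$. Also $\log(1+\chi)\le42\log p+p^{-21}\sqrt\chi$. Thus every random variable $r\in[0,p]$ satisfies
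$$\mathbb E[r\log(1+\chi_t)]\le42\log p\cdot\mathbb Er+1/p.\tag{8}$$

*The perturbation step.* We claim that
$$\mathbb E\operatorname{ld}_\alpha(J_t)\ge\mathbb Ec_t-O(1/p).\tag{9}$$
By Lemma E.1(c), replacing $J_t$ by $A_t+\sigma U_t\Gamma_t$ changes the left side by $O(1/p)$. The matrix $\Gamma_t$ is independent of $(A_t,U_t)$. On the event of Lemma C.2, Lemma E.2 with $\vartheta=\sigma$ gives
$$\mathbb E_{\Gamma_t}\operatorname{ld}_\alpha(A_t+\sigma U_t\Gamma_t)\ge\log\det(A_tA_t^\top+\sigma^3U_tU_t^\top)-jm\sigma\ge c_t-jm\sigma.$$
Off that event, the loss is at most $c_t-j\log\alpha^2\le2j\log(1+\chi_t)$. By (8), this contributes $O(1/p)$, proving (9).

*The power step.* We have $A_t=\langle\hat L_t'Y_t,F_{t-1}\rangle R_t$. By Lemma C.1, this differs from $\Lambda D_t^\top J_{t-1}R_t$ by rank at most $r_t$. Parts (a) and (b) of Lemma E.1 give
$$c_t\ge\log\det(\Lambda R_t)^2+2\log\det D_t+\operatorname{ld}_\alpha(J_{t-1})-2r_t\log(1+\chi_{t-1}).$$
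Take expectations and sum over $t$. By (8), (9) and Lemma C.1,
$$T\Delta_j\le\mathbb Ec_{T+1}-c_1+O(T\kappa\log p+T/p).$$
Here $c_1=j\log\sigma^4$, and $\mathbb Ec_{T+1}\lesssim j\log p$ by (8). ∎

### C.4 Proofs of Theorem 4.1 and its corollaries

**Proof of Theorem 4.1.** The algorithm holds the points, coefficients and seeds of two rounds, together with $k\times k$ matrices. This gives the memory bound.

Put $\delta_i=\mathbb E(\lambda_i-\theta_{\tau,i})/\lambda_i$. Lemmas 4.6 and 4.7 give
$$\sum_{i\le j}\delta_i\lesssim j\log p\,(1/T+v/\lambda_j).$$
Let $w_j=\lambda_j-\lambda_{j+1}$ for $j<k$, and $w_k=\lambda_k$. Then $\sum_jjw_j=\sum_{i\le k}\lambda_i\le1$, and $\sum_jw_j/\lambda_j\le1+\log(\lambda_1/\lambda_k)\lesssim\log p$. Summation by parts yields
$$\mathbb E\bar{\mathcal E}_\tau=\sum_{j\le k}w_j\sum_{i\le j}\delta_i\lesssim\log^2p\,(1/T+kv).\tag{10}$$
Now apply (1) and (2). ∎

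**Proof of Corollary 4.2.** Let $p$ be a large constant times $(k/\epsilon)^2$. Take $T\asymp\epsilon^{-1}\log^2p$ and $B=kT$.

If $d\le k^2\lambda/\epsilon$, take
$$N=\lceil k/\sqrt{d\lambda\epsilon}\rceil,\qquad m\asymp\sqrt{d/(\lambda\epsilon)}\,\log^2p.$$
Otherwise take $N=0$ and $m\asymp(k/\epsilon)\log^2p$. The conditions $k\le d$ and $\epsilon\le\lambda/k$ ensure $N\le B$ and $m\ge16qk/\lambda$. Theorem 4.1 gives the claim. ∎

**Proof of Corollary 4.3.** Let $\lambda\le\mathrm{gap}$ be the given lower bound. Take $T$ to be a large multiple of $\lambda^{-1}\log^2p$, and arrange $v\le c\lambda^2\epsilon/(kT)$ for a small constant $c$. This is possible with $B=\tilde O(1/\epsilon)$, $N=\lceil1/\sqrt{d\epsilon}\rceil$, $m=\tilde O(\sqrt{d/\epsilon})$ and $p\ge1/\epsilon$ polynomial in $1/\epsilon$.

Let $a_t$ be the tangent of the largest angle between the range of $\bar F_t$ and the top eigenspace. By (10), Markov's inequality and Lemma B.1(b), $a_\tau\le1$ with probability at least $0.9$.

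Put $G=\bar F_{t-1}^*\bar F_{t-1}$ and $Q=\bar F_{t-1}G^{-1/2}$. The range of $\bar F_t$ is that of $LQ+\Xi_t$, where
$$\|\Xi_t\|\le\|(\hat L_t-L)F_{t-1}G^{-1/2}\|_F+\sigma\gamma_t\|R_t^{-1}G^{-1/2}\|_F.$$
The two Frobenius norms have mean squares at most $4kv$ and $k$, by Lemma 3.3(a) with $\mu=1$ and by (5). Apply Markov's inequality to them and to $\sqrt{\gamma_t}$. With probability at least $0.9$, all $T$ rounds after $\tau$ satisfy $\|\Xi_t\|\le\xi$, where $\xi=O(\sqrt{Tkv})\le\lambda\sqrt\epsilon/8$.

Suppose $a_{t-1}\le1$, and write the range of $Q$ as a graph over the top eigenspace. Its graph basis has norm at most $\sqrt2$, so
$$a_t\le\frac{\lambda_{k+1}a_{t-1}+2\xi}{\lambda_k-2\xi}.$$
This affine map has slope at most $1-\lambda/2$ and fixed point at most $3\xi/\lambda<1$. Hence $a_{\tau+T}\le3\xi/\lambda+e^{-\lambda T/2}\le\sqrt\epsilon$. Lemma B.1(b) and (2) finish the proof. ∎

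## D Lower bounds

**Lemma D.1.** Let instances be indexed by a subset of $\{\pm1\}^\ell$ of density $\delta$. Suppose each possible output determines a subspace of $\mathbb R^\ell$ of dimension at most $r$. Suppose also that the output succeeds on $u$ only if $u$ is within distance $\sqrt{\ell/2}$ of that subspace. Then an $S$-bit algorithm that succeeds with probability at least $1/2$ on every instance satisfies
$$2^{S+1}\ge\delta\,2^{-r/2}e^{\ell/8}.$$

*Proof.* Let $P$ project onto such a subspace. For uniform signs $u$ and a standard Gaussian $g$,
$$\mathbb Ee^{|Pu|^2/4}=\mathbb Ee^{\langle Pg,u\rangle/\sqrt2}\le\mathbb Ee^{|Pg|^2/4}\le2^{r/2}.$$
So one output succeeds on at most a fraction $2^{r/2}e^{-\ell/8}$ of the cube. For some value of the random string, the $2^S$ outputs together cover half of the instances. ∎

### D.1 Proof of Theorem 4.4(a) and the lower bound in Theorem 4.5

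**Instances.** Fix an integer $M$, chosen below. Points are triples $(i,j,s)$ with $0\le i\le k$, $1\le j\le M$ and $s\in\{\pm1\}^d$. We embed them in $\mathbb R^d$ by multiplying $s$ by a positive integer label for $(i,j)$. With $e_0=0$, let $K$ have the feature map
$$\varphi(i,j,s)=\big(\sqrt{2k\lambda}\,e_i,\ e_j\otimes s/\sqrt{2d}\big)\in\mathbb R^k\oplus\mathbb R^{Md}\cong\mathcal H.$$

To verify Assumption 3.1, draw pairwise independent uniform signs $\xi_1,\xi_2,\dots$ and a uniform index $l\le d$. Take $z=\xi_i\mathbf 1\{i\ne0\}$ with probability $2k\lambda$, take $z=\xi_js_l$ with probability $1/2$, and take $z=0$ otherwise.

Let $u\in\{\pm1\}^{Md\times k}$ have blocks $u_j\in\{\pm1\}^{d\times k}$. The distribution $\rho_u$ puts half its mass uniformly on the $kM$ points $(i,j,u_je_i)$ with $i\ge1$. It puts the other half uniformly on the points $(0,j,s)$.

For $k\le d$, a random $d\times k$ sign matrix has squared norm at most $c_0d$ with probability at least $0.99$, for an absolute $c_0$ (Vershynin, 2018, Theorem 4.4.5). We keep those $u$ whose blocks all satisfy this bound. Their density is at least $0.99^M$.

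**The top eigenspace.** The blocks of the covariance satisfy
$$C_{11}=\lambda I,\qquad C_{21}=\beta u,\quad\beta^2=\frac\lambda{4kM^2d},\qquad\|C_{22}\|\le\frac{c_0+1}{4kM}.$$
Assume
$$M\ge25(c_0+1)/(k\lambda).\tag{11}$$
Then $M\ge100$ and $\|C_{22}\|\le\lambda/100$. Interlacing and positivity give $\lambda\le\lambda_k\le\lambda_1\le1.01\lambda$ and $\lambda_{k+1}\le\lambda/100$.

A unit vector $(y,w)$ in the top eigenspace satisfies $\sqrt\lambda\le\sqrt\lambda|y|+\sqrt\lambda/10$. This space is therefore the range of $\binom IW$ for some $W$ with $\|W\|\le1$.

Write $C\binom IW=\binom IW\Theta$. Then $\|\Theta-\lambda I\|\le\sqrt2\lambda/100$ and $C_{21}+C_{22}W=W\Theta$. It follows that $\|\lambda W-\beta u\|_F\le0.03\lambda\|W\|_F$. With $\ell=kMd$, we obtain
$$\|(\lambda/\beta)W-u\|_F\le\sqrt\ell/10.\tag{12}$$

**Decoding principal components.** Suppose $\mathcal E(F)\le\epsilon$. The tuple $G(x)=\varphi(x)^\top\binom IW$ spans the top eigenspace of $L$, and $\|G\|^2\le3\lambda$. By Lemma B.1(b), some $k\times k$ matrix $A$ has $\|FA-G\|_F^2\le6\epsilon$ in $L^2(\rho_u)$.

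Let $\hat F\in\mathbb R^{Md\times k}$ have blocks $\sqrt{2d}\,\mathbb E_s[sF(0,j,s)]$. This matrix depends only on $F$. Bessel's inequality on the points $(0,j,s)$ gives $\|\hat FA-W\|_F^2\le24Md\epsilon$. Hence
$$(\lambda/\beta)^2\|\hat FA-W\|_F^2\le96\lambda\epsilon M^2d\cdot\ell\le\ell/4\qquad\text{for }M=\big\lfloor1/(20\sqrt{d\lambda\epsilon})\big\rfloor.$$
By (12), $u$ lies within $0.6\sqrt\ell$ of $\{\hat FA:A\in\mathbb R^{k\times k}\}$. This space has dimension at most $k^2\le\ell/100$. Lemma D.1 gives
$$S\gtrsim\ell\asymp k\sqrt{d/(\lambda\epsilon)}.$$

Condition (11) holds when $d\le c'k^2\lambda/\epsilon$, for a small absolute $c'$. For larger $d$, use only $\lfloor c'k^2\lambda/\epsilon\rfloor$ coordinates, a number that is at least $k$ if $c\le c'$. This gives $S\gtrsim k^2/\epsilon$.

**Decoding a subspace.** Suppose $\mathcal E_{\mathcal H}(\mathcal V)\le\epsilon$. Let $\hat F$ be the lower block of a $k$-column matrix spanning $\mathcal V$. Lemma B.1(b) gives $A$ with $\|\hat FA-W\|_F^2\le4\epsilon/\lambda$. Thus
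$$(\lambda/\beta)^2\|\hat FA-W\|_F^2\le16\epsilon M\ell\le\ell/4\qquad\text{for }M=\lfloor1/(64\epsilon)\rfloor.$$
Condition (11) holds because $\epsilon\le ck\lambda$. Lemma D.1 now gives $S\gtrsim kd/\epsilon$. ∎

### D.2 Proof of Theorem 4.4(b)

By decreasing $c_\gamma$, we may assume $d$ is large. Hoeffding's inequality and a union bound give $\lceil d^\gamma\rceil$ vectors $a_j\in\{\pm1\}^d$ whose pairwise inner products have magnitude at most $d^{2/3}$.

Put $K_0(s,s')=\exp((\langle s,s'\rangle/d-1)/16)$ and $h=\lceil3\gamma\rceil+3$. The matrix with entries $(\langle a_j,a_{j'}\rangle/d)^h$ is at least $I/2$ by diagonal dominance. Every term in the power series of $K_0$ is positive semidefinite. So for any $M\le d^\gamma$,
$$A:=(K_0(a_j,a_{j'}))_{j,j'\le M}\succeq\alpha I,\qquad\alpha=\frac{e^{-1/16}}{2\cdot16^hh!}.$$
Take $M=\lfloor\alpha/(400\sqrt{d\epsilon})\rfloor$, which lies in $[1,d^\gamma]$.

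Identify $(j,s)$ with the point $(a_j,s)/(4\sqrt d)\in\mathbb R^{2d}$. The Gaussian kernel becomes $A_{jj'}K_0(s,s')\in[3/4,1]$. For $u\in\{\pm1\}^{M\times d}$ with rows $u_j$, let $\rho_u$ put half its mass uniformly on the points $(j,u_j)$ and half uniformly on all $(j,s)$.

Then $\lambda_1\ge3/4$ and $\lambda_2\le1/4$. The top eigenfunction $\phi$ is positive by Perron–Frobenius, and its eigenvalue equation gives $3/4\le\phi\le4/3$.

For a function $f$, let $\hat f\in\mathbb R^{M\times d}$ have rows $\mathbb E_s[f(j,s)s]$. Bessel's inequality gives $\|\hat f\|_F^2\le2M\|f\|_{\rho_u}^2$. Direct calculation gives $\mathbb E_s[K_0(s,s')s]=\beta s'$, where
$$\beta=e^{-1/16}\cosh^{d-1}\!\big(\tfrac1{16d}\big)\sinh\!\big(\tfrac1{16d}\big)\ge\tfrac1{18d}.$$
Let $\tilde u$ have rows $\phi(j,u_j)u_j$. Taking these coefficients in $L\phi=\lambda_1\phi$ yields
$$\tilde u+\hat\phi=(2M\lambda_1/\beta)\,A^{-1}\hat\phi.$$

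If $\mathcal E(f)\le\epsilon$, some multiple of $f$ is within $\sqrt{2\epsilon}$ of $\phi$. The distance from $u$ to the span of $A^{-1}\hat f$ is therefore at most
$$\|u-\tilde u\|_F+\|\hat\phi\|_F+\frac{36Md}\alpha\sqrt{4M\epsilon}\le\Big(\frac13+\sqrt{\frac2d}+0.18\Big)\sqrt{Md}\le\sqrt{Md/2}.$$
Lemma D.1 with $r=1$ gives $S\gtrsim Md\gtrsim\alpha\sqrt{d/\epsilon}$. ∎

### D.3 Proof of Theorem 4.4(c)

We use Assouad's argument. Let $K(x,y)=\mathbf 1\{x=y\}$ on $2k$ points, with pairwise independent signs as features. Group the points into $k$ pairs and put $\delta=\sqrt{k/(6n)}$. Independently in each pair, make a uniformly chosen point light, with mass $(1-\delta)/(2k)$. Give the other point mass $(1+\delta)/(2k)$.

We may assume that the output spans $k$ dimensions. The operator $L$ is diagonal, so
$$\mathcal E(F)=\frac\delta k\sum_{x\text{ light}}p_x,\qquad p_x=\sup_{0\ne f\in\operatorname{span}F}\frac{\rho(x)f(x)^2}{\|f\|_\rho^2}.$$
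Let $p_x^0$ be the same quantity under the uniform measure. It depends only on $F$, and satisfies $0\le p_x^0\le1$, $\sum_xp_x^0=k$ and $p_x\ge p_x^0/3$.

Flipping one pair changes the law of the sample by Kullback–Leibler divergence at most $3n\delta^2/k=1/2$, and hence by total variation at most $1/2$. So $\mathbb E[p_x^0\mid x\text{ light}]\ge\mathbb Ep_x^0-1/4$. Summing gives $\mathbb E\sum_{x\text{ light}}p_x^0\ge k/4$. Therefore $\mathbb E\,\mathcal E\ge\delta/12\ge\frac1{30}\sqrt{k/n}$. ∎

## E Auxiliary Results

**Lemma E.1.** The following hold for $j\times j$ matrices and $\alpha>0$.

(a) If $\operatorname{rank}(A-A')\le r$, then $\operatorname{ld}_\alpha(A)\ge\operatorname{ld}_\alpha(A')-r\log(1+\|A'\|^2/\alpha^2)$.

(b) If $\|X\|\le a$ and $\|R\|\le b$, then $\operatorname{ld}_{\alpha ab}(XAR)\ge\log\det(XR)^2+\operatorname{ld}_\alpha(A)$.

(c) $|\operatorname{ld}_\alpha(A)-\operatorname{ld}_\alpha(A')|\le j\|A-A'\|/\alpha$.

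*Proof.* In terms of singular values, $\operatorname{ld}_\alpha(A)=\sum_i\log(s_i(A)^2+\alpha^2)$. Part (a) follows from $s_i(A)\ge s_{i+r}(A')$. For (b), use $a^2I\succeq XX^\top$ to factor out $X$, then transpose and do the same for $R$. Part (c) follows from Weyl's inequality, since $\log(s^2+\alpha^2)$ is $1/\alpha$-Lipschitz in $s$. ∎

**Lemma E.2 (Cauchy perturbation).** Let $A\in\mathbb R^{j\times j}$ and $U\in\mathbb R^{j\times m}$, and let $\Gamma\in\mathbb R^{m\times j}$ have i.i.d. standard Cauchy entries. For every $\vartheta>0$,
$$\mathbb E\log\det(A+U\Gamma)^2\ge\log\det(AA^\top+\vartheta UU^\top)-jm\vartheta.$$

*Proof.* For real $a,b$ and a standard Cauchy variable $\zeta$, the Poisson integral formula gives
$$\mathbb E\log|a+b\zeta|=\log\sqrt{a^2+b^2}\ge\log\max\{|a|,|b|\}.$$
Let $f$ be a polynomial that is affine in each entry of $\Gamma$. Integrating one entry at a time shows that $\mathbb E\log|f(\Gamma)|$ is at least the logarithm of the magnitude of any coefficient of $f$. Fubini's theorem applies because the positive part is integrable.

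The polynomial $\det(A+U\Gamma)$ is affine in each entry. Up to sign, every $j\times j$ minor of $[A\ \ U]$ is one of its coefficients. If $\mathsf m$ is the largest magnitude of such a minor, the left side is therefore at least $\log\mathsf m^2$. By the Cauchy–Binet formula,
$$\det(AA^\top+\vartheta UU^\top)\le\mathsf m^2\sum_{r=0}^j\binom jr\binom mr\vartheta^r\le\mathsf m^2(1+m\vartheta)^j.$$
Taking logarithms completes the proof. ∎
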